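# On the Bandwidth Needed for Graphical Modelling by the Cross Validated Log Likelihood Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Cross Validated Log Likelihood (CVLL) criterion is known to select the partial correlation graph of an $r$-dimensional time series consistently when the bandwidth $m$ grows like a suitable power of the sample size $n$. We ask how many periodogram ordinates must be averaged before the criterion rejects superfluous edges. For Gaussian series with a continuous positive definite spectral density, with $m>r$ fixed and $n\to\infty$, the worst-case answer is of order $r^2$. Above a constant multiple of $r^2$, the smaller of two nested correct graphs is preferred with probability tending to one, whatever the spectrum. Below a smaller multiple, there are series for which a false edge is preferred with probability tending to one. The corresponding order for AIC is $r^3$. Both thresholds follow from a uniform expansion of the change in Kullback–Leibler risk caused by one edge. We also show that, for a fixed $m\ge4$ and large $r$, imposing one true conditional independence can multiply this risk by an arbitrarily large factor.

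**Key Words.** multivariate time series; partial correlation graph; bandwidth; cross validation; AIC; complex Wishart distribution; nondecomposable graph.

## 1 Introduction

Let $\{\mathbf X_t\}$ be an $r$-dimensional stationary time series with spectral density matrix $f(\lambda)$. Its partial correlation graph $G_0$ joins $a$ and $b$ unless the $(a,b)$th element of $f(\lambda)^{-1}$ vanishes identically (Dahlhaus, 2000). Matsuda, Yajima and Tong (2006), referred to below as MYT, proposed to estimate $G_0$ by the CVLL criterion. Each periodogram ordinate is predicted by fitting a candidate graph to the average of its $m$ neighbours. For fixed $r$ and $m$ of order $n^\beta$, $1/2<\beta<2/3$, they showed that each superfluous edge raises the criterion by about $n/(2m)$. The related tests of Yajima and Matsuda (2009) also take $m$ to be a power of $n$.

These conditions compare $m$ with $n$. Each fit, however, estimates up to $r^2$ parameters from $m$ vectors, however long the series is. In this paper we ask how large $m$ must be, compared with $r$, for a superfluous edge to be penalized at all.

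The question reduces to whether imposing a true zero lowers the predictive risk of the maximum likelihood estimator based on $m$ observations. This is the usual argument for covariance selection (Dempster, 1972). For fixed dimension and large samples, a smaller correct model improves precision (Altham, 1984), and cross validation is equivalent to AIC (Stone, 1977). Likelihood theory in growing dimension, such as Portnoy (1988) and Ostrovskii and Bach (2021), approximates or bounds the error of a model as a whole. That is too coarse here, since the risk of a dense graph is of order $r^2/m$ and one edge contributes about $1/m$.

Exact Wishart calculations cover decomposable graphs (Lauritzen, 1996, Chapter 5). Di Caterina, Reid and Sartori (2021) obtained exact tests for nested decomposable graphs and documented the failure of the likelihood ratio test in high dimension. Sellke and Yin (2025) proved that the risk of the unconstrained Gaussian fit is monotone in the sample size, whereas our concern is monotonicity in the graph. The inconsistency of cross validation found by Lyu *et al.* (2024) concerns tuning of the Lasso. We know of no earlier work that determines the sample size needed for the risk to be monotone over all correct graphs.

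We show that this sample size is of order $r^2$, in the worst case over graphs and covariance matrices. For Gaussian series with a continuous positive definite spectral density, a sufficiently large fixed bandwidth therefore gives consistent graph selection, although the spectral estimator is then inconsistent. AIC needs order $r^3$, so the two criteria can give opposite answers between the two thresholds.

Section 2 defines the criterion and the risk, and Section 3 states the main results. Section 4 gives three examples. Section 5 treats AIC and, for independent series, growing dimension. The proofs are collected in the Appendix.

## 2 The CVLL criterion and the risk of a graph

We write $A^*$ for the conjugate transpose, $|A|$ for the Frobenius norm, $\|A\|$ for the operator norm and $I$ for the identity. Hermitian matrices form a real vector space with inner product $\langle A,B\rangle=\operatorname{tr}AB$.

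For a graph $G$ on $\{1,\dots,r\}$, $r\ge2$, let $|G|$ be its number of edges. Let $L_G$ be the space of Hermitian matrices that vanish at its missing edges. The *graph of* a positive definite $\Sigma$ is the smallest $G$ with $\Sigma^{-1}\in L_G$. Put

$$K_G(S)=\operatorname*{argmin}_{K\in L_G,\ K\succ0}\{\langle K,S\rangle-\log\det K\}.$$

The inverse of $K_G(S)$ agrees with $S$ on the diagonal and on the edges. It is the characterization that MYT attach to $G$.

Let $\lambda_j=2\pi j/n$ and $W_j=(2\pi n)^{-1/2}\sum_{t=1}^n\mathbf X_te^{-i\lambda_jt}$. For even $m$, the criterion is

$$\mathrm{CVLL}(G)=\sum_{j=1}^{[n/2]}\{W_j^*K_G(S_j)W_j-\log\det K_G(S_j)\},\qquad S_j=\frac1m\sum_{0<|k|\le m/2}W_{j+k}W_{j+k}^*. \tag{1}$$

As in MYT, $G$ is in Category II if $G\supset G_0$, and in Category I otherwise.

Call $G$ *admissible* if it is contained in a decomposable graph whose cliques have fewer than $m$ vertices. Every graph is admissible when $m>r$.

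**Definition 1** (Risk). *Let $S=m^{-1}\sum_{k=1}^m\omega_k\omega_k^*$, where the $\omega_k$ are independent circular complex Gaussian vectors with mean zero and covariance $\Sigma\succ0$. The risk of $G$ is*

$$R_m(G,\Sigma)=E\left[\operatorname{tr}(\Sigma K_G(S))-\log\det(\Sigma K_G(S))-r\right].$$

*For $G\subset H$, put $\Lambda_m(G,H,\Sigma)=E[\log\det K_H(S)-\log\det K_G(S)]$.*

By Lemma 1, these quantities are finite for admissible graphs. They are also defined for odd $m$.

## 3 Asymptotic properties with a fixed bandwidth

We use two assumptions.

**A1** $\{\mathbf X_t\}$ is a real Gaussian stationary process with mean zero.

**A2** $f(\lambda)$ is continuous and positive definite on the circle.

**Theorem 1.** *Under A1–A2, if $r$ and $m$ are fixed and $G$ is admissible, then as $n\to\infty$,*

$$\frac2n\,\mathrm{CVLL}(G)\ \xrightarrow{p}\ \frac1\pi\int_0^\pi\{\log\det f(\lambda)+r+R_m(G,f(\lambda))\}\,d\lambda .$$

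Thus the criterion ranks graphs by integrated risk. Two matrices govern the effect of one edge on the risk.

**Definition 2.** *Let $\Sigma^{-1}\in L_G$, and let $H$ be $G$ with one more edge. Put $L=\Sigma^{1/2}L_G\Sigma^{1/2}$ and $L'=\Sigma^{1/2}L_H\Sigma^{1/2}$, so that $I\in L\subset L'$. Let $P$, $P'$ and $P^\perp$ be the orthogonal projections on $L$, $L'$ and $L^\perp$, and let $Q=P'-P$. For an orthonormal basis $\{B_k\}$ of $L$, put*

$$V=\sum_kB_k^2,\qquad x=\frac{QV}{m},\qquad y=\frac{Q\{(P^\perp V)^2\}}{m^2}.$$

The matrix $V$ does not depend on the basis. The same sum over a basis of all Hermitian matrices equals $rI$. Hence $0\preceq V\preceq rI$, and

$$|x|\le r^{3/2}/m,\qquad |y|\le r^3/m^2. \tag{2}$$

The matrix $x$ is the usual first-order bias of a profile score (McCullagh and Tibshirani, 1990), here for the new edge. The matrix $y$ is quadratic in such biases.

**Theorem 2.** *In the setting of Definition 2, put $s=m^{-1/2}+|x|+|y|$ and $\tau=r^2m^{-3/2}$. If $r\le m^{3/5}$ and $m$ exceeds an absolute constant, then*

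$$R_m(H,\Sigma)-R_m(G,\Sigma)=\frac1m+\frac12\langle x+y,\,3x+7y\rangle+O(m^{-1/10}s^2+\tau s+\tau^2), \tag{3}$$

$$\Lambda_m(G,H,\Sigma)=\frac1m+\frac12|x+y|^2+O(m^{-1/10}s^2+\tau s+\tau^2). \tag{4}$$

*The implied constants are absolute.*

The term $1/m$ in (3) is the penalty per frequency found by MYT. The bias $x$ alone increases this penalty. But the quadratic form in (3) is indefinite: at $x=-2y$ it equals $-|y|^2/2$. By (2), this can outweigh $1/m$ only when $m=O(r^2)$. The next theorem shows that graphical models attain this order.

**Theorem 3.** *There are absolute constants $c_0>0$ and $C_0\ge1$ with the following properties.*

*(i) If $m\ge C_0r^2$, then for all graphs $G\subset H$ and all $\Sigma\succ0$ with $\Sigma^{-1}\in L_G$,*

$$R_m(H,\Sigma)-R_m(G,\Sigma)\ge\frac{|H|-|G|}{2m}.$$

*(ii) If $r<m\le c_0r^2$, there are a real $\Sigma\succ0$, with graph $G$, and a graph $H$ with one more edge, such that*

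$$R_m(H,\Sigma)-R_m(G,\Sigma)\le-\frac1m .$$

Part (i) involves neither the condition number of $\Sigma$ nor the degrees of the graphs. Independent $N(0,2\pi\Sigma)$ vectors have $f\equiv\Sigma$, so Theorems 1 and 3 give the following.

**Corollary 1.** *Let $r$ and $m$ be fixed.*

*(i) If $m\ge C_0r^2$, A1–A2 hold and $G\subsetneq H$ are in Category II, then*

$$\Pr\{\mathrm{CVLL}(H)>\mathrm{CVLL}(G)\}\to1.$$

*(ii) If $r<m\le c_0r^2$, there are an independent Gaussian series and a graph $H$, equal to $G_0$ plus one edge, such that*

$$\Pr\{\mathrm{CVLL}(H)<\mathrm{CVLL}(G_0)\}\to1.$$

To exclude Category I as well, the true edges must be strong enough for the bandwidth. Write $f^{ab}$ for the elements of $f^{-1}$, and put

$$\delta=\min_{ab\in G_0}\ \frac1\pi\int_0^\pi-\log\left(1-\frac{|f^{ab}(\lambda)|^2}{f^{aa}(\lambda)f^{bb}(\lambda)}\right)d\lambda>0,$$

with $\delta=\infty$ if $G_0$ has no edges. The backward elimination of MYT starts from the complete graph and makes the best single deletion as long as the CVLL decreases.

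**Corollary 2.** *Under A1–A2, fix $m$ with $m\ge C_0r^2$ and $m>r+r^2/\delta$. Then both minimization of the CVLL over all graphs and backward elimination select $G_0$ with probability tending to one.*

**Remark.** Theorems 2 and 3 also hold for ordinary covariance selection, with real observations and real symmetric matrices. One defines $V=2\sum_kB_k^2$, so that $V\preceq(r+1)I$, and replaces the gamma variables in Lemmas 1 and 2 by chi-squared variables. The identities $EZ^2=V/m$ and $E|\xi|^2=2/m$ used in the Appendix are unchanged, as is the term $(p-1)\Pi$ in Lemma 3. Only absolute constants in the bounds are affected.

## 4 Examples of graphs

**Example 1.** (decomposable graphs) The moments of the complex Wishart distribution (Goodman, 1963) give the risk of a complete graph on $k<m$ vertices as

$$h(k)=\frac{k^2}{m-k}+\sum_{i=0}^{k-1}\{\psi(m-i)-\log m\}\le\frac{k^2}{m-k},$$

where $\psi$ is the digamma function. Let $G$ be admissible and decomposable, and let $\Sigma^{-1}\in L_G$. The explicit form of the fit (Lauritzen, 1996, Section 5.3) gives

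$$R_m(G,\Sigma)=\sum_{\text{cliques }C}h(\sharp C)-\sum_{\text{separators }C'}h(\sharp C'). \tag{5}$$

If two such graphs differ by one edge, that edge lies in a single clique of the larger graph, of size $k$, say. The risks then differ by

$$h(k)-2h(k-1)+h(k-2)=\frac1{m-k+1}\left\{\frac{2m^2}{(m-k)(m-k+2)}-1\right\}>0 .$$

The reversal in Theorem 3(ii) therefore requires a nondecomposable graph.

**Example 2.** (complete multipartite graphs) Let $G$ be the complete multipartite graph with one part of size $p$ and $p+1$ parts of size two. Let $H$ join the two vertices of one of the small parts. This pair, on $3p+2$ vertices, proves Theorem 3(ii). The large part creates a bias of order $p/m$ in each of $p$ directions. The small parts transfer these biases to a two-dimensional subspace, where they add up. The covariance matrices are constructed in Lemma 3.

**Example 3.** (two hubs) Let $G$ be the complete bipartite graph with hubs $a,b$ and leaves $1,\dots,N$. Let $H$ add the edge $ab$. Both graphs are planar, and both are admissible for every $N$ when $m\ge4$. Here the reversal can be arbitrarily large.

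**Theorem 4.** *For every $m\ge4$ and $\kappa>0$, there are $N$ and a real $\Sigma\succ0$, whose graph is the $G$ of Example 3, such that*

$$R_m(G,\Sigma)>\kappa\,R_m(H,\Sigma).$$

## 5 Application to AIC and to growing dimension

An alternative to cross validation is to keep the $j$th ordinate in the average and add an Akaike penalty. Bach and Jordan (2004) used a criterion of this kind. With $S_j^+=(m+1)^{-1}\sum_{|k|\le m/2}W_{j+k}W_{j+k}^*$, put

$$\mathrm{AIC}(G)=\sum_{j=1}^{[n/2]}\left\{W_j^*K_G(S_j^+)W_j-\log\det K_G(S_j^+)+\frac{r+2|G|}{m+1}\right\}.$$

When $y$ is negligible, (3) and (4) show that the CVLL charges a superfluous edge about $1/m+3|x|^2/2$ per frequency, while AIC charges about $1/m-|x|^2/2$. The same bias helps one criterion and misleads the other.

**Theorem 5.** *There are absolute constants $c_1,C_1>0$ such that Corollary 1 holds with AIC in place of the CVLL, with the condition $m\ge C_1r^3$ in (i) and $r<m\le c_1r^3$ in (ii).*

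For independent series, the $r^2$ threshold persists when $r$ and $m$ grow with $n$, throughout the bandwidth range of MYT. Call $j$ *interior* if $m/2<j<(n-m)/2$.

**Theorem 6.** *Let $\mathbf X_1,\dots,\mathbf X_n$ be independent $N(0,2\pi\Sigma)$ vectors, where $r$, $\Sigma\succ0$ and the graphs may depend on $n$. Let $m\to\infty$ with $m=o(n^{2/3})$, and restrict the sum (1) to interior $j$.*

*(i) If $m\ge C_0r^2$, then $\Pr\{\mathrm{CVLL}(H)>\mathrm{CVLL}(G)\}\to1$ for every sequence of pairs $G\subsetneq H$ in Category II.*

*(ii) If $r<m\le c_0r^2$, this probability tends to zero for the examples constructed for Theorem 3(ii).*

## Discussion

The orders $r^2$ and $r^3$ are sharp in the worst case, but particular graphs can need much less, as Example 1 shows. The constants produced by the proofs are far apart, and they do not give a numerical rule for choosing $m$. Theorem 6 covers independent series and one comparison at a time. We have not proved its analogue for general spectra, or for a search over all graphs in growing dimension.

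## APPENDIX

### Proofs

**Proof of Theorem 1.** Uniformly in $j$ and $l$,

$$EW_jW_l^*=f(\lambda_j)\,1\{j\equiv l \bmod n\}+o(1). \tag{6}$$

For a trigonometric polynomial this is a direct calculation. The general case follows by uniform approximation, since the left side is linear in $f$ and has operator norm at most $\sup\|f\|$. As $W_{-l}=\overline{W_l}$, (6) determines all second moments.

Write the $j$th term of (1) as $\varphi_j=\varphi(W_{j-m/2},\dots,W_{j+m/2})$. By Lemma 1, $\varphi$ is integrable when its arguments are independent complex Gaussian vectors with any covariance $\Sigma\succ0$. Its mean is then $\log\det\Sigma+r+R_m(G,\Sigma)$, which is continuous in $\Sigma$ by dominated convergence.

By (6), the density of an interior window differs by $o(1)$ from that of independent vectors with covariance $f(\lambda_j)$, uniformly in $j$. For large $n$, all these densities are bounded by a multiple of one isotropic Gaussian density. Hence the interior $\varphi_j$ are uniformly integrable, and their means converge uniformly to the integrand at $\lambda_j$.

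Two disjoint interior windows are asymptotically independent in total variation, again uniformly. After truncating the $\varphi_j$ at a fixed level, the variance of their average therefore tends to zero. Uniform integrability removes the truncation.

At most $m+1$ terms remain. Along $n$ of fixed parity, their windows converge in law to Gaussian vectors that are independent apart from conjugate pairs, with at most one real vector. A determinant formed from distinct members of such a window is a nonzero polynomial in the underlying real variables. So the limiting clique blocks are almost surely nonsingular, and these terms are $O_p(1)$ by Lemma 1. ∎

**Proof of Theorem 2.** Multiply the observations by $\Sigma^{-1/2}$. Then $ES=I$, and the two fits are the positive definite matrices $K\in L$ and $K'\in L'$ whose inverses $\Gamma,\Gamma'$ satisfy

$$P\Gamma=PS,\qquad P'\Gamma'=P'S .$$

Put $D=K'-K$. The left sides of (4) and (3) are the expectations of

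$$\hat\Lambda=\log\det K'-\log\det K\qquad\text{and}\qquad \ell=\operatorname{tr}D-\hat\Lambda .$$

Let $\bar r=\max(r,\log m)$ and

$$\varepsilon=(\bar r/m)^{1/2},\qquad \eta=\bar r^{3/2}/m,\qquad \rho=\varepsilon+\eta,\qquad t=\varepsilon\eta .$$

Since $\bar r\le m^{3/5}$, we have $\rho\le2m^{-1/10}$ and $\eta^2\le\varepsilon$. In particular $\rho^2=O(\varepsilon)$ and $\eta^3\le t$. For matrices, $O(\cdot)$ refers to the Frobenius norm.

Put $Z=P(S-I)$, $Z'=P'(S-I)$ and $\xi=QS$. Since $\operatorname{cov}(\langle S,A\rangle,\langle S,B\rangle)=\langle A,B\rangle/m$ and $Q$ has rank two,

$$EZ^2=V/m,\qquad E\xi=0,\qquad E|\xi|^2=2/m .$$

Let $\Omega$ be the event that $\|Z\|$, $\|Z'\|$, $\|S-I\|$ and $|\xi|$ are all at most $40\varepsilon$. Lemma 2 gives $\Pr(\Omega^c)=O(m^{-40})$. By Lemma 1, $|D|$, $\hat\Lambda$ and $\ell$ have $L^4$ norms $O(r^2)$. The contribution of $\Omega^c$ to their first two moments is therefore negligible, and we work on $\Omega$.

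*Step 1: location of the fits.* For $Y\in L$, write $\Delta=Y-Z$, and consider the map $Y\mapsto P\{\Delta^2(I+\Delta)^{-1}\}$. If $|Y|\le6400\eta$ and $m$ is large, then $\|\Delta\|\le1/2$ and

$$|\Delta^2|\le\sqrt r\,\|Z\|^2+2\|Z\||Y|+|Y|^2\le3200\eta .$$

The map thus sends this ball into itself, and it has a fixed point by Brouwer's theorem. Since

$$(I+\Delta)^{-1}=I-\Delta+\Delta^2(I+\Delta)^{-1}, \tag{7}$$

the fixed point satisfies $P(I+\Delta)^{-1}=I+Z=PS$. Hence $K=I+\Delta$. Expanding $(Y-Z)^3$, we obtain

$$|Y|=O(\eta),\qquad\|\Delta\|=O(\rho),\qquad|\Delta^2|=O(\eta),\qquad|\Delta^3|=O(t).$$

The same argument applies to $L'$. So $K,K',\Gamma,\Gamma'$ are all within $O(\rho)$ of $I$ in operator norm.

*Step 2: the part of $\Gamma$ orthogonal to the model.* Put $U=P^\perp\Gamma$, so that $\Gamma=I+Z+U$. By (7),

$$Y+U=\Delta^2\Gamma=\Delta^2-\Delta^3\Gamma .$$

It follows that

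$$|U|=O(\eta),\qquad\|Y+U\|=O(\varepsilon),\qquad U=P^\perp\Delta^2+O(t). \tag{8}$$

Now $Y^2-U^2=Y(Y+U)-(Y+U)U=O(t)$, so $\Delta^2=Z^2+U^2+O(t)$. In particular, $U-P^\perp Z^2=O(\varepsilon)$. Writing $\nu=QU$, we conclude that

$$\nu=Q(Z^2)+Q(U^2)+O(t),\qquad U^2=(P^\perp Z^2)^2+O(t). \tag{9}$$

*Step 3: the effect of the edge.* Put $F=\Gamma-\Gamma'=\Gamma D\Gamma'$ and $\zeta=\nu-\xi$. The likelihood equations give $PF=0$ and $QF=\zeta$. Since $D\in L'$ and $F-D=O(\rho|D|)$,

$$D=\zeta+O(\rho|\zeta|),\qquad F=\zeta+O(\rho|\zeta|),\qquad|\zeta|=O(\rho).$$

Substituting $\Gamma=I+Z+U$ in $F=\Gamma D\Gamma-\Gamma DF$ gives the finer relation

$$F-D=U\zeta+\zeta U+O(\varepsilon|\zeta|+|\zeta|^2). \tag{10}$$

Next, $\langle\Gamma',D\rangle=\langle S,D\rangle=0$, because $\langle S,K\rangle=\langle S,K'\rangle=r$. Therefore

$$\hat\Lambda=-\log\det(I-\Gamma'D)=\tfrac12|\zeta|^2+O(\rho|\zeta|^2). \tag{11}$$

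For the trace, use $D=KFK+KFD$ and $K^2-\Delta^2\in L$. With (8), these give

$$\operatorname{tr}D=\langle\Delta^2,F\rangle+\operatorname{tr}(KFD)=\langle U,F\rangle+|\zeta|^2+O(t|\zeta|+\rho|\zeta|^2).$$

As $U\perp L$ and $D\in L'$, we have $\langle U,D\rangle=\langle\nu,D\rangle=\langle\nu,\zeta\rangle+O(\rho|\nu||\zeta|)$. By (10), $\langle U,F-D\rangle=2\langle U^2,\zeta\rangle+O(t|\zeta|+\eta|\zeta|^2)$. Combining these with (11),

$$\ell=\tfrac12|\zeta|^2+\langle\nu+2Q(U^2),\zeta\rangle+O(\rho|\zeta|^2+\rho|\nu||\zeta|+t|\zeta|). \tag{12}$$

*Step 4: expectations.* Write $P^\perp Z^2=U_0+\Theta$, where $U_0=P^\perp V/m$ and $|U_0|\le\eta$. By Lemma 2, $E\langle\Theta,A\rangle^2=O(\varepsilon^2|A|^2/m)$ for every fixed Hermitian $A$.

Let $B$ be Hermitian with $|B|=1$. The cross term $\langle\Theta,U_0B+BU_0\rangle$ has $L^2$ norm $O(t)$. In an eigenbasis of $B$, each element of $\Theta$ has second moment $O(\varepsilon^2/m)$. The absolute eigenvalues of $B$ sum to at most $\sqrt r$, so

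$$E|\langle\Theta^2,B\rangle|=O(r^{3/2}\varepsilon^2/m)=O(\eta\varepsilon^2).$$

On $\Omega$ we also have $|\langle\Theta^2,B\rangle|=O(\eta^2)$. Its second moment on $\Omega$ is thus $O(\eta^3\varepsilon^2)=O(t^2)$.

Put $t'=t+\varepsilon m^{-1/2}$. By (9) and Lemma 2, with errors measured in $L^2(\Omega)$,

$$Q(U^2)=y+O(t'),\qquad\nu=x+y+O(t'),\qquad\zeta=x+y-\xi+O(t'). \tag{13}$$

Insert (13) in (11) and (12), and apply the Cauchy–Schwarz inequality. Up to $O(\rho s^2+t's+t'^2)$,

$$E\hat\Lambda=\frac1m+\frac12|x+y|^2,\qquad E\ell=\frac1m+\frac12|x+y|^2+\langle x+3y,\,x+y\rangle .$$

Since $t'=O(\tau+m^{-1/10}s)$, these are (4) and (3). ∎

**Proof of Theorem 3.** (i) It suffices to add one edge at a time. Put $q=r^2/m\le1/C_0$. By (2), $|y|\le q^{3/2}m^{-1/2}$. Also $\tau=qm^{-1/2}$ and $s^2\le5(m^{-1}+|x|^2)$. Theorem 2 gives

$$R_m(H,\Sigma)-R_m(G,\Sigma)=\frac1m+\frac32|x|^2+O\{(q+m^{-1/10})s^2\}.$$

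Since $m\ge C_0$, a sufficiently large $C_0$ yields

$$R_m(H,\Sigma)-R_m(G,\Sigma)\ge\frac12\left(\frac1m+|x|^2\right)\ge\frac{s^2}{10}. \tag{14}$$

(ii) Fix $\gamma\ge1$, and apply Lemma 3 with $p=\lceil(\gamma m)^{1/2}\rceil$ and $m\to\infty$. Choose $\theta_0\in(0,\pi/4)$ such that $1/50\le g_2\le1/25$ on $[-\theta_0,\theta_0]$.

Since $p^{3/2}/m\to0$, the continuous function $\theta\mapsto\langle x+2y,B\rangle$ has opposite signs at $\pm\theta_0$ for large $m$. Hence $x=-2y$ at some intermediate $\theta$. At that point,

$$\gamma^{3/2}/50-o(1)\le\sqrt m\,|y|\le\gamma^{3/2}/25+o(1),\qquad\sqrt m\,\tau\to9\gamma .$$

By the last part of Lemma 3, choose $\Sigma$ with graph $G$ whose values of $|x|$, $|y|$ and $\langle x,y\rangle$ are within $m^{-2}$ of these. Then (3) gives

$$\limsup_{m\to\infty}\ m\{R_m(H,\Sigma)-R_m(G,\Sigma)\}\le1-\gamma^3/5000+O(\gamma^{5/2}).$$

Fix $\gamma$ so that the right side is below $-2$. This proves the inequality on $3p+2$ vertices for all large $m$.

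If $r<m\le c_0r^2$, then $m>1/c_0$. For small $c_0$, therefore, $m$ is large and $r\ge3p+2$. Fill the remaining vertices with independent isolated components. The fits are block diagonal, so the difference of risks is unchanged. ∎

**Proof of Corollary 2.** Let $\bar R(G)=\pi^{-1}\int_0^\pi R_m(G,f(\lambda))\,d\lambda$. By Theorem 3(i), $\bar R$ is strictly increasing under inclusion on Category II. There it is at most $h(r)\le r^2/(m-r)<\delta$.

A graph in Category I misses an edge $ab$ of $G_0$. The minimum of $\operatorname{tr}(fK)-\log\det(fK)-r$ subject to $K_{ab}=0$ is

$$-\log\{1-|f^{ab}|^2/(f^{aa}f^{bb})\},$$

by the explicit fit for a graph with one missing edge. So $\bar R\ge\delta$ on Category I.

Thus $G_0$ is the unique minimizer of $\bar R$. From any larger graph, every best deletion stays in Category II and lowers $\bar R$. Theorem 1 transfers these finitely many strict inequalities to the CVLL. ∎

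**Proof of Theorem 4.** Fix $0<\alpha<1$. Let $\Sigma$ have unit diagonal, $\Sigma_{a1}=\Sigma_{b1}=\alpha$, $\Sigma_{ab}=\alpha^2$, and no other correlations. Then $\Sigma^{-1}\in L_G$.

Use the index $0$ for the pair of hubs. Let $X_0$ be their $2\times m$ data matrix, and let $X_1,X_2,\dots$ be the data rows of an infinite sequence of leaves. Let $K=K_G(S)$ be the fit with $N$ leaves, and put $\Gamma=K^{-1}$.

The block of $\Gamma$ on $\{a,b,i\}$ is positive definite, and it agrees with $S$ except at $ab$. Testing it on $(v,-1)$, $v\in\mathbb C^2$, gives

$$v^*(S_{00}-\Gamma_{00})v\le|v^*X_0-X_i|^2/m,\qquad i\le N .$$

The rows $X_i$ are almost surely dense in $\mathbb C^m$. So the left side has nonpositive upper limit for every $v$. Since $S_{00}-\Gamma_{00}$ has zero diagonal, taking $v=(1,\pm1)$ and $(1,\pm\sqrt{-1})$ shows that $\Gamma_{00}\to S_{00}$ almost surely.

No two leaves are adjacent, so $\Gamma K=I$ gives

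$$K_{0i}=-K_{ii}\Gamma_{00}^{-1}S_{0i},\qquad K_{ii}^{-1}=S_{ii}-S_{0i}^*\Gamma_{00}^{-1}S_{0i}\le S_{ii},\qquad K_{00}=\Gamma_{00}^{-1}+\sum_i\frac{K_{0i}K_{0i}^*}{K_{ii}} .$$

In particular, $K_{01}$ has a finite limit almost surely. Since $K_{ab}=0$,

$$\operatorname{tr}(\Sigma K)\ge\operatorname{tr}K_{00}-O(1)\ge\operatorname{tr}\left(\Gamma_{00}^{-2}\sum_{i=2}^N\frac{S_{0i}S_{0i}^*}{S_{ii}}\right)-O(1).$$

Given $X_0$, the summands are independent and identically distributed with mean $S_{00}/m$. The strong law and Fatou's lemma yield

$$\liminf_{N\to\infty}\frac{E\operatorname{tr}(\Sigma K)}N\ge\frac{E\operatorname{tr}S_{00}^{-1}}m=\frac2{(m-2)(1-\alpha^4)} .$$

The graph $H$ is decomposable. By (5) and the explicit form of $K_H$, both $R_m(H,\Sigma)$ and $E\operatorname{tr}(\Sigma K_H)$ are at most $A_mN$, with $A_m$ independent of $\alpha$. Also $\det K_G\le\det K_H$. Hence

$$R_m(G,\Sigma)\ge R_m(H,\Sigma)+E\operatorname{tr}(\Sigma K)-A_mN .$$

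Taking $\alpha$ close to one, and then $N$ large, gives the required inequality.

Finally, perturb $\Sigma^{-1}$ within the real matrices of $L_G$ so that every edge has a nonzero element. The inequality persists, since the risks are continuous in $\Sigma$. ∎

**Proof of Theorem 5.** The proof of Theorem 1 applies to AIC. For independent ordinates with a common covariance, $W_j^*K_G(S_j^+)W_j$ has mean $r$ by exchangeability. If $H$ has one more edge than $G$, it follows that

$$\frac2n\{\mathrm{AIC}(H)-\mathrm{AIC}(G)\}\ \xrightarrow{p}\ \frac2{m+1}-\frac1\pi\int_0^\pi\Lambda_{m+1}(G,H,f(\lambda))\,d\lambda .$$

If $m\ge C_1r^3$ with $C_1$ large, (2) and (4) give $(m+1)\Lambda_{m+1}\le3/2$. This proves (i).

For (ii), use Lemma 3 with $\theta=\pi/4$ and $p=\lceil(190m)^{1/3}\rceil$. Since $g_1(\pi/4)^2=2/95$, we have $m|x|^2\to4$, while $m|y|^2\to0$ and $m\tau^2\to0$. By (4), $(m+1)\Lambda_{m+1}\to3$, so the limit above is negative for large $m$. Choose $\Sigma$ and add isolated vertices as in the proof of Theorem 3(ii). ∎

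**Proof of Theorem 6.** Consider one added edge. The isolated vertices in (ii) cancel, so in both cases we may take $r=O(\sqrt m)$. Then $\rho=O(m^{-1/4})$ and $\tau=O(s)$.

After multiplication by $\Sigma^{-1/2}$, the $W_j$ with $0<j<n/2$ are independent standard complex Gaussian vectors. The difference of the criteria is

$$\sum_j\ell_j+\sum_j\langle W_jW_j^*-I,D_j\rangle, \tag{15}$$

where $\ell_j$ and $D_j$ are $\ell$ and $D$ computed from $S_j$. Its mean is $(n/2+O(m))E\ell$.

By (12) and (13), $E|\ell|=O(s^2)$, and $\ell=O(\rho^2)$ on $\Omega$. Hence $E\ell^2=O(m^{-1/2}s^2)$. The $\ell_j$ are $m$-dependent, so the first sum has variance $O(nm^{1/2}s^2)$.

For the second sum we use the replace-one argument of algorithmic stability (see Bousquet and Elisseeff, 2002). Let a tilde denote replacement of one observation by an independent copy. When both samples lie in $\Omega$, the identity $P\{\Gamma(\tilde K-K)\tilde\Gamma\}=P(S-\tilde S)$ and its analogue for $L'$ give

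$$\tilde D-D=Q(S-\tilde S)+O(\rho|S-\tilde S|).$$

Therefore $E|\tilde D-D|^2=O(m^{-2}+\rho^2r^2m^{-2})=O(m^{-3/2})$.

For $j\ne l$, let $D_j^{(l)}$ be $D_j$ with $W_l$ replaced. The covariance of the $j$th and $l$th summands equals

$$E\,\langle W_jW_j^*-I,\,D_j-D_j^{(l)}\rangle\,\langle W_lW_l^*-I,\,D_l-D_l^{(j)}\rangle ,$$

because each extra term vanishes on integrating over $W_j$ or $W_l$. By the Cauchy–Schwarz inequality, this covariance is $O(m^{-3/2})$. It is zero if $|j-l|>m/2$. Each variance is $E|D|^2=O(m^{-1/2})$, so the second sum has variance $O(nm^{-1/2})$.

Since $s^2\ge1/m$, the standard deviation of (15) is $O(ns^2\cdot m^{3/4}n^{-1/2})=o(ns^2)$, uniformly over the cases considered. In (i), sum over the added edges, and use Minkowski's inequality and (14). In (ii), $s^2=O(1/m)$ and $E\ell\le-1/m$. Chebyshev's inequality completes both cases. ∎

### Lemmas

**Lemma 1.** *Let $G$ be contained in a decomposable graph with cliques $C$, and suppose that $\mu=\min_C\lambda_{\min}(S_{CC})>0$. Then $K=K_G(S)$ exists, is continuous in $S$, and satisfies*

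$$\langle K,S\rangle=r,\qquad\operatorname{tr}K\le r/\mu,\qquad r-\operatorname{tr}S\le\log\det K\le\operatorname{tr}K-r .$$

*The same holds for the fit in any subspace containing $I$, with $\mu=\lambda_{\min}(S)$. For $S$ as in Definition 1, $E\mu^{-1}<\infty$ if every clique has fewer than $m$ vertices. If $\Sigma=I$ and $m\ge2r+8$, the $L^4$ norm of $1/\lambda_{\min}(S)$ is $O(r)$.*

**Proof of Lemma 1.** A partial Hermitian matrix on a decomposable graph has a positive semidefinite completion if its clique blocks are positive semidefinite (Grone *et al.*, 1984). Applied to $S-\mu I$, this gives $\langle K,S\rangle\ge\mu\operatorname{tr}K$ for all positive semidefinite $K\in L_G$. For $\mu=\lambda_{\min}(S)$ the inequality is immediate.

The objective is therefore strictly convex and coercive, locally uniformly in $S$, which gives existence and continuity. Optimality under rescaling gives $\langle K,S\rangle=r$, and hence the bound on the trace. Comparison with $I$ gives the lower bound on $\log\det K$. The upper bound is $\log z\le z-1$.

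Finally, $\mu^{-1}\le\sum_C\operatorname{tr}S_{CC}^{-1}$. Each diagonal element of $S_{CC}^{-1}$ is $m$ times the corresponding element of $\Sigma_{CC}^{-1}$, divided by a gamma variable of shape $m-\sharp C+1$. The moment statements follow. ∎

**Lemma 2.** *In the notation of the proof of Theorem 2, $\Pr(\Omega^c)=O(m^{-40})$. For every fixed Hermitian $A$,*

$$\operatorname{var}\langle Z^2,A\rangle=O(\varepsilon^2|A|^2/m).$$

**Proof of Lemma 2.** Let $|A|\le1$, with eigenvalues $a_i$. Then $\langle S-I,A\rangle=\sum_ia_i(\chi_i-1)$, where the $m\chi_i$ are independent gamma variables of shape $m$. The log moment generating function at $z$ is at most $z^2/m$ for $|z|\le m/2$. Hence

$$\Pr\{|\langle S-I,A\rangle|>20\varepsilon\}\le2e^{-100\bar r}.$$

For a unit vector $v$, we have $v^*Zv=\langle S-I,P(vv^*)\rangle$ and $|P(vv^*)|\le1$. The unit sphere has a $1/4$-net of at most $81^r$ points, and $\|Z\|$ is at most twice the maximum of $|v^*Zv|$ over this net. A union bound handles $Z$, and likewise $Z'$ and $S-I$. For $\xi$, apply the tail bound to its two coordinates.

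The gradient of $\langle Z^2,A\rangle$ with respect to $S$ is $P(ZA+AZ)$, whose norm is at most $2\|Z\||A|$. The Gaussian Poincaré inequality, applied to the observations, gives

$$\operatorname{var}\langle Z^2,A\rangle\le\frac8m|A|^2\,E(\|Z\|^2\|S\|).$$

The expectation is $O(\varepsilon^2)$ by the first part and the bound $\|Z\|\le|S-I|$ on $\Omega^c$. ∎

The last lemma describes the models by orthogonal representations of graphs, in the sense of Lovász, Saks and Schrijver (1989). If $v_1,\dots,v_r$ are the columns of $\Sigma^{-1/2}$, then

$$L=\{X=X^*:\ v_a^*Xv_b=0\text{ for every missing edge }ab\text{ of }G\}, \tag{16}$$

and similarly for $L'$. We use (16) to define $L,L'$, and hence $x,y$, also for linearly dependent vectors that are orthogonal at the missing edges.

Take orthonormal vectors $e_1,\dots,e_p,d_1,\dots,d_p,z_1,z_2,z_3$ in $\mathbb R^{3p+2}$, and put $z=z_1\cos\theta+z_2\sin\theta$. In Example 2, assign $e_1,\dots,e_p$ to the large part. To the small parts assign the pairs

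$$u_i=e_i+d_i+p^{-1/4}z_1,\qquad w_i=e_i-d_i+p^{-1/4}z_2\qquad(1\le i\le p),$$

and $u_0=z+z_3$, $w_0=z-z_3$. The graph $H$ joins the pair with index $0$.

**Lemma 3.** *For these vectors, $x$ and $y$ are multiples of a unit matrix $B$, and all three are continuous in $\theta$. As $p\to\infty$, uniformly in $\theta$,*

$$x=\frac{p^{3/2}}m\{g_1(\theta)+o(1)\}B,\qquad y=\frac{p^3}{m^2}\{g_2(\theta)+o(1)\}B .$$

*Here $g_1(\theta)=\sigma/\{5(2-\sigma^2/10)^{1/2}\}$ with $\sigma=\sin2\theta$, and $g_2$ is continuous with $g_2(0)=1/(25\sqrt2)$. For fixed $p$ and $\theta$, the values $|x|$, $|y|$ and $\langle x,y\rangle$ are limits of those of real matrices $\Sigma\succ0$ whose graph is exactly $G$.*

**Proof of Lemma 3.** The space $L^\perp$ is the orthogonal sum of three spaces:

- the Hermitian matrices supported on the off-diagonal positions $(e_i,e_j)$;
- the span of $M_i=u_iw_i^*+w_iu_i^*$, $0\le i\le p$;
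- the span of $J_i=\sqrt{-1}\,(u_iw_i^*-w_iu_i^*)$, $0\le i\le p$.

For $i\ge1$, the position $(e_i,e_i)$ distinguishes $M_i$ from the other $M$'s, and $(e_i,d_i)$ distinguishes $J_i$ from the other $J$'s. Since $M_0$ and $J_0$ are nonzero, the generators are linearly independent. The projections therefore depend continuously on the vectors.

Let $\Pi=\sum e_ie_i^*$. The squares of an orthonormal basis of the first space sum to $(p-1)\Pi$. For the other two spaces together, the sum is real and positive semidefinite, with trace $2(p+1)$. Thus $V$ is real and

$$V=rI-(p-1)\Pi+O(p). \tag{17}$$

Put $T=M_0/2=zz^*-z_3z_3^*$, $A=z_1z_2^*+z_2z_1^*$ and $\bar M=p^{-1/2}\sum_{i\ge1}M_i$. Direct expansion gives

$$\bar M=A_1+A+O(p^{-1/4}),\qquad A_1=2p^{-1/2}\sum_i(e_ie_i^*-d_id_i^*).$$

Here $A_1A=A_1T=0$ and $|A_1^2|\to0$. Moreover,

$$|\bar M|^2\to10,\quad|T|^2=2,\quad\langle\bar M,T\rangle=\sigma,\quad\langle\Pi,\bar M\rangle=2\sqrt p,\quad\langle\Pi,T\rangle=0 .$$

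By symmetry, the differences $M_i-M_j$ with $i,j\ge1$ are orthogonal to $\Pi$, $\bar M$ and $T$. Also $\Pi$ is orthogonal to the first and third spaces. So $P^\perp\Pi$ is the projection of $\Pi$ on the span of $\bar M$ and $T$, and (17) gives

$$p^{-3/2}P^\perp V=-\frac{2(\bar M-\sigma T/2)}{10-\sigma^2/2}+o(1). \tag{18}$$

The range of $Q$ is spanned by one purely imaginary matrix and by the unit matrix $B$ in the direction of $T-\sigma\bar M/|\bar M|^2$. Since $V$ and $P^\perp V$ are real, $x$ and $y$ are multiples of $B$. Pairing (17) with $B$ gives $g_1$. Squaring (18) and pairing with $B$ gives

$$g_2(\theta)=\frac{4\,\langle(A-\sigma T/2)^2,\ T-\sigma A/10\rangle}{(10-\sigma^2/2)^2\,(2-\sigma^2/10)^{1/2}} .$$

At $\theta=0$, the inner product is $\langle A^2,T\rangle=1$.

For the last assertion, let $K_0\in L_G$ be the Gram matrix of the $3p+2$ vectors. Let $K_1\in L_G$ be real and positive definite, with a nonzero element at every edge. For small $a>0$, the matrix $\Sigma=(K_0+aK_1)^{-1}$ has graph $G$. As $a\to0$, the columns of $\Sigma^{-1/2}$ converge to those of $K_0^{1/2}$. These are the given vectors up to one orthogonal transformation. Continuity of the projections completes the proof. ∎
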